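# The Order of Its Outputs Determines the Hystery Unit

Claude

*Autonomous unpublished manuscript*

## Abstract

The hystery unit sorts sequences of equal up and down steps by the outputs they produce. This paper asks how much of the unit is recorded in the sorted order alone. For every positive step size and coercive field, the order determines the unit among all scalar units with increasing affine steps, up to a change of scale and origin at each input level. The order of the sequences of at most $L$ steps determines both parameters with an error exponentially small in $L$, uniformly on compact sets of parameters. An exponential rate is best possible almost everywhere. Arbitrary rankings can also be prescribed on finitely many disjoint compact sets of parameters. It follows that the parameters with full memory form a totally disconnected set. Lastly, for every parameter, at least on the order of $L\log L$ output digits are needed to separate all sequences of $L$ steps.

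## Introduction

The hystery unit of Tom and Tenorio [1] is a model of short term memory built from two families of sigmoids. Its authors conjecture that it has *full memory*: distinct sequences of up and down steps, applied from rest, give distinct outputs. They attribute this to a sorting behavior, in which the steps "$+-$" give a larger output than "$-+$". This rule makes no reference to the parameters, but it compares only some pairs of sequences.

It is natural to ask what the complete sorted order depends on. One might expect it to settle into a fixed order once the steps are large, so that each step outweighs its predecessors. A leaky integrator behaves in this way. The hystery unit does not, at any step size. Its order is fine enough to measure the unit itself, and every change of the parameters alters it. The cause is saturation, where a late event can be given almost exactly the weight of an early one.

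The hystery unit is a semilinear Duhem model [2], so each step acts on the output by an affine map. The closest mathematical work concerns finitely many such maps. Orders arising from affine maps are studied in [3, 4]. Families in which exact coincidences occur for a dense set of parameters are given by Kenyon and by Morris [5, 6]. Hochman [7] shows that in a nondegenerate analytic one-parameter family of affine contractions, compositions approach each other faster than exponentially only for a set of parameters of dimension zero. Baker [8] and Bárány and Käenmäki [9] construct special systems where this happens without an exact coincidence. The hystery unit has infinitely many step maps, and it will be seen to behave in this exceptional way for almost every parameter.

Three classical ideas are borrowed. Measuring with many nearly equal weights comes from measurement theory [10, 11]. Greedy expansion in a noninteger base is due to Rényi [12]. The last proof adapts the Prouhet–Thue–Morse doubling, which also produces the semigroup laws of nilpotent groups [13].

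The following sections describe the models and state three theorems on the sorted order. Their proofs rest on one computation of weights, which is given first. The consequences for full memory are then drawn, and a fourth theorem bounds the precision needed to read the memory.

## Affine Units and the Leaky Integrator

An *input* is a finite word in $+$ and $-$, read from left to right and started at level $0$. Each $+$ raises the level by one, and each $-$ lowers it by one. With step size $a>0$, level $n$ corresponds to the stimulus $x=na$.

An *affine unit* consists of a real initial output and, for each level and each direction, an affine map of positive slope by which that step acts on the output. No relation among these maps is assumed. Every model $dy/dx=p_\pm(x)+q_\pm(x)y$ with continuous coefficients gives an affine unit, where $\pm$ is the direction in which $x$ moves. This includes the Differential Equation Model and the Exponential Model of [1].

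Two words started at the same level are *rearrangements* of each other if they take each step $n\to n+1$ equally often, and likewise each step $n+1\to n$. Rearrangements have the same length and final level. In any affine unit they also have the same slope.

The simplest affine unit is the leaky integrator, started at $0$:

$$y\mapsto ty\pm(1-t),\qquad 0<t<1. \tag{1}$$

Suppose $t<1/2$. An up step lands in $(1-2t,1)$, and a down step lands in $(-1,2t-1)$. Inputs are therefore sorted by their last letter, then by the letter before it, and so on. Distinct inputs of length at most $L$ have outputs at least $(1-2t)t^L$ apart. The order stays the same even if every level and direction is given its own ratio in $(0,1/2)$. Here the memory is robust, and the order says almost nothing about the unit.

## The Hystery Unit

Let $H_c>0$ be the coercive field. The saturation value $B_s$ only scales the output and is taken to be $1$. The unit starts at $(x,y)=(0,0)$. When $x$ rises or falls, it follows the member of the respective family

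$$y=\eta+(1-\eta)\tanh(x-H_c),\qquad y=-\eta+(1-\eta)\tanh(x+H_c)$$

that passes through the current point. The output after an input $u$ is written $y(u)$. It is convenient to use the parameters

$$t=e^{-2a},\qquad c=e^{-2H_c},\qquad \theta=(t,c)\in\Omega=(0,1)^2 .$$

Distances in $\Omega$ are taken in the maximum norm.

Put $f_n=\tanh(na-H_c)$ and $g_n=\tanh(na+H_c)$. Then

$$1-f_n=\frac{2}{1+ct^{-n}},\qquad 1+g_n=\frac{2}{1+ct^{n}},\qquad g_n-f_n=\frac{2(1-c^2)}{(1+ct^n)(1+ct^{-n})}. \tag{2}$$

Rising steps preserve $\eta=(y-f_n)/(1-f_n)$, and falling steps preserve $\eta=(g_n-y)/(1+g_n)$. Hence a step of sign $\sigma=\pm1$ that arrives at level $n$ acts by

$$y\mapsto \sigma+\frac{ct+t^{\sigma n}}{c+t^{\sigma n}}\,(y-\sigma). \tag{3}$$

In particular, the hystery unit is an affine unit.

Near saturation a better coordinate is the relative position between the two sigmoids,

$$s=\frac{g_n-y}{g_n-f_n}.$$

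At a given level, a smaller $s$ means a larger output. By Equation 2, rising steps preserve $(1-s)/(1+ct^n)$, and falling steps preserve $s/(1+ct^{-n})$. Define

$$\alpha(z)=\frac{1+ctz}{1+cz},\qquad \beta(z)=\frac{t(c+z)}{c+tz},\qquad \mu(z)=\alpha(z)\beta(z), \tag{4}$$

and let $\alpha_n,\beta_n,\mu_n$ be their values at $z=t^n$. The steps become

$$n\to n+1:\quad s\mapsto 1-\alpha_n(1-s),\qquad\qquad n+1\to n:\quad s\mapsto\beta_n s. \tag{5}$$

At rest $s=1/2$. Since $\alpha_n,\beta_n\in(0,1)$, the coordinate $s$ stays in $(0,1)$. Direct calculation gives

$$1-\alpha(z)=\frac{c(1-t)z}{1+cz},\qquad 1-\beta(z)=\frac{c(1-t)}{c+tz},\qquad 1-\mu(z)=\frac{c(1-t)\,[1+c(1+t)z+tz^2]}{(1+cz)(c+tz)}. \tag{6}$$

## Sorting Behavior

At level $n$, the words $-+$ and $+-$ act respectively by

$$s\mapsto(1-\alpha_{n-1})+\mu_{n-1}s,\qquad s\mapsto\beta_n(1-\alpha_n)+\mu_n s. \tag{7}$$

The first map minus the second equals $(1-\alpha_{n-1})-\beta_n(1-\alpha_n)$ at $s=0$. It equals $(1-\beta_n)-\alpha_{n-1}(1-\beta_{n-1})$ at $s=1$. Both values are positive, because $1-\alpha(z)$ increases with $z$ and $1-\beta(z)$ decreases. The sorting rule, which is checked graphically in [1], therefore holds at every reachable state for all $\theta\in\Omega$. The following theorems concern the complete order.

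**Theorem 1:** *Fix $\theta\in\Omega$, and let $\tilde y$ be the output of any affine unit. Suppose that $y(u)>y(v)$ implies $\tilde y(u)>\tilde y(v)$ whenever the inputs $u$ and $v$ end at the same level. Then there are numbers $p_n>0$ and $r_n$ such that*

$$\tilde y(u)=p_n\,y(u)+r_n\quad\text{for every input $u$ that ends at level $n$.}$$

Conversely, every such change of scale and origin gives an affine unit with the same order at each level. The conclusion therefore cannot be strengthened.

**Theorem 2:** *Let $K_1,\dots,K_m$ be disjoint compact subsets of $\Omega$, and assign to each a linear order of $\{1,\dots,r\}$. Then there are inputs $u_1,\dots,u_r$, all rearrangements of one another, whose outputs are strictly sorted in the assigned order at every point of each $K_j$.*

**Theorem 3:** *(a) For every compact $K\subset\Omega$ there is a constant $C$ with the following property. If $\theta,\theta'\in K$ are at distance $\varepsilon>0$, there are rearrangements $u,v$ of length at most $C\ln(2/\varepsilon)$ such that $y(u)>y(v)$ at $\theta$ and $y(u)<y(v)$ at $\theta'$.*

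*(b) For almost every $\theta$ and all sufficiently large $L$, the order of the inputs of length at most $L$ is the same at all parameters within $5^{-L}$ of $\theta$.*

Thus two points of $K$ that sort the inputs of length at most $L$ alike are within $2e^{-L/C}$ of each other. At almost every parameter, the number of its digits fixed by this order grows linearly in $L$.

## Slots and Their Weights

The words

$$A=-++\,-,\qquad B=+--\,+$$

are rearrangements, and each returns to its starting level $n$. Both have slope $\mu_{n-1}\mu_n$. By Equation 7, the value of $s$ after $B$ exceeds its value after $A$ by the constant

$$\delta_n=(1-\alpha_{n-1})(1-\mu_n)-\beta_n(1-\alpha_n)(1-\mu_{n-1}).$$

Put $z=t^{n-1}$ and substitute Equation 6. The two terms have the common factor

$$\frac{c^2(1-t)^2z}{(1+cz)(1+ctz)(c+t^2z)},$$

which multiplies

$$[1+ct(1+t)z+t^3z^2]-t^2[1+c(1+t)z+tz^2]=(1-t^2)(1+ctz).$$

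Therefore

$$\delta_n=\frac{c^2(1-t)^2(1-t^2)\,t^{n-1}}{(1+ct^{n-1})(c+t^{n+1})}>0. \tag{8}$$

A *template* $T$ is a word containing *slots*, each to be filled with $A$ or $B$. Let $T_I$ have $A$ in the slots of the set $I$ and $B$ in the others. In any affine unit, changing one slot adds a constant to the output and alters no slope. For inputs $u$ ending at a fixed level it follows that

$$y(uT_I)=Y+\Lambda\,y(u)+\sum_{i\in I}W_i, \tag{9}$$

where $Y$, the slope $\Lambda>0$, and the *weights* $W_i$ depend on neither $u$ nor $I$.

For the hystery unit, let slot $i$ lie at level $n_i$. Then $W_i$ is the product of three positive numbers: $\delta_{n_i}$, the slope in $s$ of everything after slot $i$, and the width $g_n-f_n$ at the final level.

Fix a compact $K\subset\Omega$. For $n\ge1$, let $E_n$ stand for any positive factor satisfying $|\ln E_n|\le Ct^n$ on $K$. Here and below, $C$ is a constant that depends only on $K$ and may change from line to line. By Equations 4 and 8,

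$$\delta_n=c(1-t)^2(1-t^2)\,t^{n-1}E_n,\qquad \mu_{n-1}\mu_n=t^2E_n .$$

Suppose that slots $i$ and $i+1$ lie at levels $n'>n\ge1$, the lower one first. If the word joining them has slope $\lambda$ in $s$, then

$$\frac{W_{i+1}}{W_i}=\frac{\delta_{n'}}{\delta_n\,\lambda\,\mu_{n'-1}\mu_{n'}}=\frac{t^{n'-n-2}}{\lambda}\,E_n .$$

Two joining words will be used. The *direct rise* $+^{\,n'-n}$ has $\lambda=(1+ct^{n'})/(1+ct^n)=E_n$, so that

$$W_{i+1}/W_i=t^{\,n'-n-2}E_n. \tag{10}$$

The *detour* $-^{\,n}+^{\,n'}$ through level $0$ has

$$\lambda=\frac{1+c}{1+ct^{-n}}\cdot\frac{1+ct^{n'}}{1+c}=\frac{t^n}{c}E_n,$$

so that

$$W_{i+1}/W_i=c\,t^{\,n'-2n-2}E_n. \tag{11}$$

If the levels of the slots increase strictly, starting from $N$, then $\sum_i t^{n_i}\le t^N/(1-t)$. The product of the successive error factors is then again of the form $E_N$, however many slots there are.

In particular, slots joined by $++$ have nearly equal weights. A third $+$ multiplies the weight by approximately $t$, and a detour introduces the factor $c$.

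## Proof of Theorem 1

The proof has two parts. A ruler is first built from slots of nearly equal weight. It is then used to compare two differences of outputs.

Fix a level $n$, and take $K=\{\theta\}$. Let $T$ rise directly from level $n$ to a level $N>\max(n,0)$, and continue with $m$ slots joined by $++$. For inputs $u$ ending at level $n$, Equation 9 for the two units can be written

$$y(uT_I)=Y+\Lambda\Big(y(u)+\sum_{i\in I}\omega_i\Big),\qquad \tilde y(uT_I)=\tilde Y+\tilde\Lambda\Big(\tilde y(u)+\sum_{i\in I}\tilde\omega_i\Big). \tag{12}$$

The first weight of the hystery unit is

$$\omega_1=\frac{(g_n-f_n)(1+ct^n)\,\delta_N}{(1+ct^N)\,\mu_{N-1}\mu_N}.$$

It is positive and independent of $m$, and it tends to $0$ as $N\to\infty$. Let $0<\varepsilon<1$. By Equation 10, for all sufficiently large $N$, every $m$, and every $i$,

$$(1-\varepsilon)\omega_1<\omega_i<(1+\varepsilon)\omega_1. \tag{13}$$

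Now let $u_1,v_1,u_2,v_2$ end at level $n$, with $d_j=y(u_j)-y(v_j)>0$. By hypothesis, $\tilde d_j=\tilde y(u_j)-\tilde y(v_j)$ is positive too. Choose

$$k_1=\Big\lfloor\frac{d_1}{(1+\varepsilon)\omega_1}\Big\rfloor,\qquad k_2=\Big\lceil\frac{d_2}{(1-\varepsilon)\omega_1}\Big\rceil,\qquad m=k_1+k_2 .$$

If $|I|=k_1$, then $y(v_1T_I)<y(u_1T_\emptyset)$ by Equations 12 and 13. These inputs end at the same level, so the hypothesis gives $\sum_{i\in I}\tilde\omega_i<\tilde d_1$. In the same way, $|I|=k_2$ gives $\sum_{i\in I}\tilde\omega_i>\tilde d_2$.

Let $\bar\omega$ be the mean of $\tilde\omega_1,\dots,\tilde\omega_m$. Averaging over all sets of each size yields

$$k_1\bar\omega<\tilde d_1,\qquad k_2\bar\omega>\tilde d_2>0 .$$

Hence $\tilde d_1/\tilde d_2>k_1/k_2$. Letting $N\to\infty$ and then $\varepsilon\to0$ gives $\tilde d_1/\tilde d_2\ge d_1/d_2$. Exchanging the two pairs gives equality.

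There is thus a number $p_n>0$ such that $\tilde y-p_ny$ has the same value on any two inputs at level $n$ whose outputs $y$ differ. By Equation 8, at least two outputs occur at that level. Two inputs with equal outputs can therefore both be compared with a third. So $\tilde y-p_ny$ is constant on level $n$. ∎

## Proof of Theorem 2

The proof first shows that outputs can imitate polynomials in the parameters. The theorem then follows by approximation.

**Lemma:** *Let $d,q\ge0$ and $h,N\ge1$ be integers. To each polynomial*

$$P(t,c)=\sum_{k=0}^{d}\sum_{l=0}^{q}p_{kl}\,t^kc^l,\qquad p_{kl}\in\{0,1,\dots,h\},$$

*an input $u_P$ can be assigned, so that all the $u_P$ are rearrangements of one another and*

$$\Big|\frac{y(u_P)-Y}{W}-P(t,c)\Big|\le C\,h\,t^N \tag{14}$$

*on each compact $K\subset\Omega$. Here $Y$ and $W>0$ are functions of $\theta$ that do not depend on $P$, and $C$ depends only on $K$. When $q=1$, the inputs have length at most $4N+25h(d+1)$.*

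To prove the Lemma, list the monomials $t^kc^l$ by increasing $l$, and for each $l$ by increasing $k$. Repeat each monomial $h$ times. Assign a slot to each entry, and let $t^{k_i}c^{l_i}$ be the monomial of slot $i$. The template begins with $+^N$, so that $n_1=N$. Successive slots are joined as follows.

- If $l_{i+1}=l_i$, use a direct rise of $2+k_{i+1}-k_i$ steps. This number is $2$ or $3$.
- If $l_{i+1}=l_i+1$, then $k_i=d$ and $k_{i+1}=0$. Use a detour to level $n_{i+1}=2n_i+2-d$.

In the second case $n_i\ge N+3d>d$, so the levels increase strictly throughout. Equations 10 and 11 now give

$$W_i/W_1=t^{k_i}c^{l_i}E_N,\qquad\text{and hence}\qquad |W_i/W_1-t^{k_i}c^{l_i}|\le C\,t^N\,t^{k_i}c^{l_i}.$$

Form $u_P$ by placing $A$ in $p_{kl}$ of the slots belonging to $t^kc^l$, and $B$ in the rest. The sum of $t^{k_i}c^{l_i}$ over all slots is at most $h/((1-t)(1-c))$. Equation 14 therefore follows from Equation 9, with $W=W_1$.

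For the length, let $q=1$ and $M=h(d+1)$. Each of the two groups of slots, with its direct rises, takes at most $7M$ steps. The detour starts at a level at most $N+3M$, so it takes at most $3(N+3M)+2$ steps. With the initial rise, the total is at most $4N+25M$. This proves the Lemma.

For Theorem 2, let $K=K_1\cup\dots\cup K_m$. Define $F_i$ on $K$ by letting its value on $K_j$ be the rank of $i$ in the order assigned to $K_j$. Since the sets are compact and disjoint, $F_i$ is continuous. By the Weierstrass theorem, it is within $1/4$ of a polynomial with rational coefficients on $K$.

Multiply these $r$ polynomials by a common positive denominator. Then add the same integer polynomial to all of them, so as to make every coefficient nonnegative. The resulting $P_1,\dots,P_r$ are in the assigned order on each $K_j$, with gaps of at least $1/2$. Choose $d,q,h$ to accommodate them, and then choose $N$ so that $Cht^N<1/4$ on $K$. The inputs $u_{P_1},\dots,u_{P_r}$ are sorted as required. ∎

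## Proof of Theorem 3

For part (a), the two parameters are separated by a polynomial with bounded coefficients and small degree. For part (b), the area near the curves of equal outputs is estimated.

Choose $\rho\in(0,1/2)$ with $K\subset[\rho,1-\rho]^2$, and put $\gamma=\rho^3/4$. Write $\theta=(t,c)$, $\theta'=(t',c')$, and $\tau=(t+t')/2$. Let $d$ be the least positive integer with $(1-\rho)^d\le\gamma\varepsilon/4$.

Any $\xi\in(0,1]$ can be expanded greedily in powers of $\tau$. Put $\xi_0=\xi$, $b_k=\lfloor\xi_{k-1}/\tau^k\rfloor$, and $\xi_k=\xi_{k-1}-b_k\tau^k$. Then $0\le\xi_k<\tau^k$ and $0\le b_k\le1/\rho$ for $k\ge1$. The polynomial $G(x)=\sum_{k=1}^d b_kx^k$ therefore satisfies

$$|G(\tau)-\xi|\le\gamma\varepsilon/4,\qquad b_1\le G'(x)\le\rho^{-3}\quad\text{for }0\le x\le1-\rho. \tag{15}$$

Suppose first that $|t-t'|\ge\gamma\varepsilon$. Take $\xi=1$, so that $b_1\ge1$, and let $P(t,c)=G(t)-1$. Both $t$ and $t'$ are at least $\gamma\varepsilon/2$ from $\tau$. By Equation 15, $P(\theta)$ and $P(\theta')$ have opposite signs and magnitudes at least $\gamma\varepsilon/4$.

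Suppose instead that $|t-t'|<\gamma\varepsilon$. Then $|c-c'|=\varepsilon$. Take $\xi=(c+c')/2$, and let $P(t,c)=c-G(t)$. Both $G(t)$ and $G(t')$ differ from $\xi$ by at most

$$\rho^{-3}\gamma\varepsilon/2+\gamma\varepsilon/4\le\varepsilon/4 .$$

Again $P(\theta)$ and $P(\theta')$ have opposite signs and magnitudes at least $\gamma\varepsilon/4$.

In either case, write $P=P^+-P^-$, where the coefficients of $P^\pm$ lie in $\{0,\dots,h\}$ with $h=\lceil1/\rho\rceil$. Apply the Lemma with $q=1$ and the least positive $N$ for which $2Ch(1-\rho)^N<\gamma\varepsilon/4$. Then $y(u_{P^+})-y(u_{P^-})$ has the sign of $P$ at both parameters. Both $d$ and $N$ are at most a constant times $\ln(2/\varepsilon)$, and hence so is the length. This proves part (a).

Part (b) uses the planar case of a theorem of Wongkew [14]. If a nonzero real polynomial in two variables has degree at most $D$, then the points of the unit square within distance $\varepsilon\le1$ of its zero set have area at most $C_0(D\varepsilon+D^2\varepsilon^2)$. The constant $C_0$ is absolute.

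Let $u,v$ have length at most $L$. Each ratio in Equation 3 is a quotient of polynomials in $(t,c)$ of degree at most $L+2$, with denominator positive on $\Omega$. Thus $y(u)-y(v)$ has the sign of a polynomial of degree at most $2L(L+2)$. Pairs for which this polynomial is identically zero cannot change the order.

There are fewer than $4^{L+1}$ pairs. The parameters within $5^{-L}$ of a zero of one of the nonzero polynomials therefore have area $O(L^4(4/5)^L)$. These areas have a finite sum. By the Borel–Cantelli lemma, almost every $\theta$ belongs to only finitely many of these sets. For every other $L$, no difference of outputs changes sign within $5^{-L}$ of $\theta$. ∎

## Effect of the Parameters on Full Memory

Two outputs cannot exchange places without meeting. The dependence of the order on the parameters therefore limits the memory.

**Corollary:** *Every connected subset of $\Omega$ with more than one point contains a parameter at which full memory fails. This parameter can be chosen so that the proportion of inputs of length $L$ sharing their output with another input of length $L$ tends to $1$.*

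To see this, apply Theorem 3(a) to two points of the set. The continuous function $y(u)-y(v)$ takes both signs on the set, so it vanishes at some point of it. At that parameter, $u$ and $v$ agree on the rest state. As rearrangements they also have the same slope, so they act identically on every state at level $0$.

A simple symmetric random walk returns to level $0$ infinitely often. By the Markov property, some return is almost surely followed by the word $u$. The probability that such an occurrence is completed within $L$ steps tends to $1$. Replacing it by $v$ gives a different input with the same length and output. ∎

Hence full memory does not persist along any nonconstant continuous change of $a$ and $H_c$. An explicit example shows the failure at large step sizes. For an integer $k\ge2$, let

$$u=+^N\,B\,{+}\,({+}{+}A)^k,\qquad v=+^N\,A\,{+}\,({+}{+}B)^k .$$

By Equation 10, $(y(u)-y(v))/W_1$ tends to $kt-1$ as $N\to\infty$, uniformly on compact sets. For each $H_c$ and all large $N$, these inputs therefore have equal outputs at a step size that approaches $\tfrac12\ln k$.

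## A Measure of Memory

Even when the outputs are distinct, they must be read with finite precision. Let $\Delta_L$ be the least distance between the outputs of two distinct inputs of length at most $L$. The number of digits needed to separate them is measured by $\ln(1/\Delta_L)$. For the leaky integrator with $t<1/2$, this number grows linearly in $L$.

**Theorem 4:** *(a) For each large $L$ there are two distinct inputs $u,v$ of length $L$, chosen independently of the parameters, with the following property. For every compact $K\subset\Omega$ there are constants $C$ and $L_0$ such that*

$$|y(u)-y(v)|\le\exp\big(-2aL\log_2L+CL\ln\ln L\big)\qquad\text{for all }\theta\in K\text{ and }L\ge L_0 .$$

*(b) For almost every $\theta$ there is a constant $C_\theta$ such that $\Delta_L\ge\exp(-C_\theta L^2)$ for all large $L$.*

By part (a), a bounded number of output digits per input step never suffices. Since the same pair serves all parameters, finitely many hystery units driven by the same word do no better.

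Part (b) shows that this is not merely an effect of exact coincidences. It implies full memory for almost every parameter. By the Corollary, the parameters with full memory form a totally disconnected set of full area.

## Proof of Theorem 4

Part (a) has two steps. Pairs of words are first built whose effects agree to high order in saturation. That order is then converted into an estimate. Part (b) compares the unit with the leaky integrator.

A word $w$ started at level $n$ acts by

$$s\mapsto\lambda_w(z)\,s+b_w(z),\qquad z=t^n .$$

By Equations 4 and 5, $\lambda_w$ and $b_w$ are rational functions of $z$ that are regular at $0$. Since $\alpha(0)=1$ and $\beta(0)=t$,

$$b_w(0)=0,\qquad \lambda_w(0)=t^{\,\text{number of minus signs in }w}. \tag{16}$$

Define

$$u_1=A{+}{+},\qquad v_1=B{+}{+},\qquad u_{j+1}=u_jv_j({+}{-})^{2^{j+1}},\qquad v_{j+1}=v_ju_j({+}{-})^{2^{j+1}} .$$

By induction, $u_j$ and $v_j$ are rearrangements with different first letters, and neither goes more than one level below its start. Each has $(j+1)2^j$ plus signs and $j2^j$ minus signs. Their net rise is $2^j$, and their length is $\ell_j=(2j+1)2^j$.

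Let $\lambda_j$ be their common slope, and put $D_j=b_{u_j}-b_{v_j}$. The claim is that $D_j$ vanishes to order at least $j$ at $z=0$. For $j=1$ this follows from Equation 16. Composing the affine maps shows that $D_{j+1}(z)$ is the slope of the common final block multiplied by

$$\lambda_j(t^{2^j}z)\,D_j(z)-D_j(t^{2^j}z). \tag{17}$$

Suppose that $D_j(z)=\kappa z^j+O(z^{j+1})$. By Equation 16, $\lambda_j(0)=t^{j2^j}$. Both terms in Equation 17 then equal $\kappa\,t^{j2^j}z^j+O(z^{j+1})$. Their leading parts cancel, which proves the claim.

Now let $z$ be complex with $|z|\le ct/2$. Every argument of $\alpha$ or $\beta$ occurring in these words has the form $t^kz$ with $k\ge-1$, and so has modulus at most $c/2$. On that disc, $\alpha$ and $\beta$ are regular and bounded by $3$. By Equation 5, each step at most triples $|s|+2$. Starting from $s=0$ gives $|D_j(z)|\le4\cdot3^{\ell_j}$. The maximum principle, applied to $D_j(z)/z^j$, yields

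$$|D_j(z)|\le4\cdot3^{\ell_j}\Big(\frac{2|z|}{ct}\Big)^{j}\qquad\text{for }|z|\le ct/2. \tag{18}$$

Given a large $L$, take the largest $j$ with $\ell_j\le L/\ln L$, and put $N=L-\ell_j$. Then

$$j=\log_2L-O(\ln\ln L),\qquad Nj=L\log_2L-O(L\ln\ln L).$$

Let $u=+^Nu_j$ and $v=+^Nv_j$. For large $L$, the inequality $t^N\le ct/2$ holds throughout $K$. Since $g_n-f_n<2$, Equation 18 gives

$$|y(u)-y(v)|\le2\,|D_j(t^N)|\le 8\cdot3^{\ell_j}\Big(\frac{2}{ct}\Big)^{j}e^{-2aNj}.$$

This proves part (a).

For part (b), fix $t$ and regard Equation 3 as a rational function of $c$. As $c\to\infty$ it becomes Equation 1. The output of a word $w=\sigma_1\cdots\sigma_k$ therefore tends to

$$R_w(t)=(1-t)\sum_{i=1}^k\sigma_i\,t^{k-i}.$$

If $u\ne v$ have length at most $L$, then $R=R_u-R_v$ is a nonzero integer polynomial of degree at most $L$.

Let $M\le2L$ be the sum of the two lengths. By Equation 3, $y(u)-y(v)$ is a polynomial in $c$ of degree at most $M$, divided by $\prod_{i=1}^M(c+t^{m_i})$ with $|m_i|\le L$. The coefficient of $c^M$ in the numerator is the limit $R(t)$. When $R(t)\ne0$, it follows that

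$$y(u)-y(v)=R(t)\prod_{i=1}^{M}\frac{c-\zeta_i(t)}{c+t^{m_i}} \tag{19}$$

for some complex numbers $\zeta_i(t)$.

Discard $(t,c)$ if $t$ is within $5^{-L}$ of a complex root of $R$, or if $c$ is within $5^{-L}$ of some $\zeta_i(t)$. By Fubini's theorem, the discarded area is at most $6L\,5^{-L}$. At the remaining points $|R(t)|\ge5^{-L^2}$, because the leading coefficient of $R$ is a nonzero integer. Also $c+t^{m_i}\le2t^{-L}$. Equation 19 gives

$$|y(u)-y(v)|\ge5^{-3L^2}\,(t^L/2)^{2L}.$$

The area discarded for all pairs together is at most $24L(4/5)^L$, which is summable in $L$. The Borel–Cantelli lemma completes the proof. ∎

## Concluding Remarks

The sorting rule observed in [1] is independent of the parameters, but the complete order that extends it determines both of them. It also identifies the hystery unit among affine units, up to scale and origin at each level. Saturation supplies the nearly equal weights that make this measurement possible. The same weights make full memory unstable under changes of the parameters and expensive to read.

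The constructions use inputs whose levels grow without bound. They do not settle the corresponding questions for a stimulus confined to a fixed interval. The precision needed at a typical parameter lies between the orders $L\log L$ and $L^2$, and its exact order is not determined here. Nor do these results decide full memory at the particular values $H_c=1$ and $a=0.4$ or $0.5$ used in the experiments of [1].

## References

[1] M. D. Tom and M. F. Tenorio, the source report on short term memory models and the hystery unit, in particular the sections "The Full Memory Conjecture" and "Sorting Behavior." See also their "A neural computation model with short-term memory," *IEEE Trans. Neural Networks* 6 (1995).

[2] J. Oh and D. S. Bernstein, "Semilinear Duhem model for rate-independent and rate-dependent hysteresis," *IEEE Trans. Automatic Control* 50 (2005).

[3] M. F. Barnsley, B. Harding and A. Vince, "Homeomorphisms generated from overlapping affine iterated function systems," arXiv:1110.2243.

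[4] B. Deroin, A. Navas and C. Rivas, *Groups, Orders, and Dynamics*, arXiv:1408.5805.

[5] R. Kenyon, "Projecting the one-dimensional Sierpiński gasket," *Israel J. Math.* 97 (1997).

[6] I. D. Morris, "On dense intermingling of exact overlaps and the open set condition," arXiv:2203.03408.

[7] M. Hochman, "On self-similar sets with overlaps and inverse theorems for entropy," *Ann. of Math.* 180 (2014).

[8] S. Baker, "Iterated function systems with super-exponentially close cylinders," arXiv:1909.04343.

[9] B. Bárány and A. Käenmäki, "Super-exponential condensation without exact overlaps," arXiv:1910.04623.

[10] L. J. Savage, *The Foundations of Statistics*, Wiley, 1954.

[11] D. H. Krantz, R. D. Luce, P. Suppes and A. Tversky, *Foundations of Measurement*, Vol. I, Academic Press, 1971.

[12] A. Rényi, "Representations for real numbers and their ergodic properties," *Acta Math. Acad. Sci. Hungar.* 8 (1957).

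[13] B. H. Neumann and T. Taylor, "Subsemigroups of nilpotent groups," *Proc. Roy. Soc. London Ser. A* 274 (1963).

[14] R. Wongkew, "Volumes of tubular neighbourhoods of real algebraic varieties," *Pacific J. Math.* 159 (1993).
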